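# Progressive Sharpening Accelerates Gradient Descent Beyond the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) with a constant learning rate $\eta$ typically sharpens until the top Hessian eigenvalue reaches $2/\eta$, and then stays at this Edge of Stability (EoS). In the minimalist example of Liu, Zhang, Du and Zhao, the training time is then proportional to the condition number $\kappa$, whatever the learning rate. We prove that progressive sharpening can instead carry GD through the edge and make it an accelerated method. We append five scalar weights to an arbitrary analytic network with normalized output. When the original weights start near a regular minimizer, plain GD on the square loss reaches accuracy $\epsilon$ in $\tilde O(\sqrt\kappa\log(1/\epsilon))$ steps, which is optimal up to logarithms. The loss decreases at every step, although the sharpness grows from below $1/\eta$ to above $\kappa/\eta$. For the top eigenvector problem, the same five weights give a $\tilde O(\sqrt\kappa)$ bound from random initialization. The main proof continues the GD trajectory to complex time, where it satisfies an energy inequality. All results concern exact arithmetic.

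## 1 Introduction

Neural networks are routinely trained with learning rates that classical theory does not cover. Let $S(\theta)$ be the sharpness of a loss $L$, that is, the largest eigenvalue of $\nabla^2L(\theta)$. The descent lemma requires $S<2/\eta$. Cohen et al. (2021) found that $S$ rises during training (*progressive sharpening*, PS) until it meets this threshold, and then fluctuates around it (*edge of stability*).

Two kinds of analysis describe what follows. General analyses argue that oscillations push the sharpness back, so that GD tracks a trajectory constrained to $S\le2/\eta$ (Damian et al., 2023; Cohen et al., 2025). Small models allow complete proofs. Liu et al. (2025) study clipped GD on the network $\alpha\beta^\top x$ with two input features whose variances have ratio $\kappa$. They prove that $S\le4.71/\eta$, and that the constrained trajectory reduces the loss by the factor $(1-2/\kappa)^2$ per step. This rate does not involve $\eta$. The outer weight $\alpha$ sets the effective step size of $\beta$, and the edge caps that step size.

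Their example suggests a question. The growth of an outer weight is a step-size schedule that the network generates by itself, and suitable schedules improve $\kappa$ to $\sqrt\kappa$ on quadratics (Young, 1953). *Can progressive sharpening generate such a schedule, and can a nonlinear network survive it?*

We answer both questions affirmatively. We replace $\alpha$ by a residual block of five scalars, and $\beta^\top x$ by any normalized analytic network. We prove that: (1) GD with one constant learning rate, and without momentum or clipping, attains the accelerated local rate; (2) the loss decreases monotonically while the sharpness exceeds $2/\eta$ by a factor that grows with $\kappa$; (3) for the top eigenvector problem, acceleration holds from random initialization.

We also connect these results to existing work. The generated schedule is essentially the Chebyshev schedule in increasing order, and crossing the edge is necessary: runs with sharpness $O(1/\eta)$ need $\Omega(\kappa)$ steps.

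The main difficulty is that GD spends $\Omega(\sqrt\kappa)$ consecutive steps above the threshold. A perturbation can grow by $e^{\Omega(\sqrt\kappa)}$ in that time, whereas the nonlinear terms are only polynomially small. We show that their contributions cancel.

## 2 Related Works

Berthier (2026) derives the constrained dynamics formally, and Triggiano (2026) proves an averaging principle for a structured class of losses. Berthier also notes that an exponentially small oscillation can postpone self-stabilization, which in his example ends in divergence. Regis and Chewi (2026) observe that rounding errors make self-stabilization start earlier. We show that a delay can last until the network is trained.

Arora et al. (2018) proposed that overparameterization accelerates GD implicitly. Their evidence concerns $\ell_p$ regression with $p>2$, and for the square loss Saxe et al. (2014) found that depth slows training. Kohler et al. (2019) and Cai et al. (2019) analyze normalized linear units, with iteration counts linear in a condition number. The closest constant-step result we know is that of Wu et al. (2025), who obtain $\tilde O(\sqrt\kappa)$ for regularized logistic regression on separable data. Their argument relies on the shape of the logistic loss.

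Prescribed Chebyshev step sizes are usually reordered, because monotone orders are numerically unstable (Lebedev and Finogenov, 1971; Agarwal et al., 2021). For general smooth strongly convex functions, the silver schedule gives about $\kappa^{0.79}$ (Altschuler and Parrilo, 2023), which is almost optimal (Liu and Ye, 2026). Our general theorem is local and uses analyticity, so that lower bound does not apply.

Delayed loss of stability in analytic systems is classical (Neishtadt, 1987; Baesens, 1991). We take from Fruchard and Schäfke (2003) the idea of studying it through holomorphic solutions of a difference equation. We need bounds that are uniform in the dimension and the spectrum, with multipliers that grow with $\kappa$, and we obtain them from an energy inequality. We also use the layer-balance law of Du et al. (2018).

## 3 Setup

Let $F_z(x)$ be a scalar network with weights $z$, which we call the backbone. Let $\hat F_z=F_z/\sqrt{\mathbb EF_z^2}$ be its normalized output, where $\mathbb E$ is a population or training-set average. We train

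$$f(x;\theta)=g\,\hat F_{\tau\beta}(x),\qquad g=\sigma(1+P),\qquad P=\alpha_1\alpha_2\alpha_3\alpha_4\alpha_5,$$

over $\theta=(\alpha,\beta)$, with fixed scales $\sigma,\tau$. We call $\alpha$ the head. For a linear backbone, $\tau$ can be absorbed into the initial norm of $\beta$. With $z=\tau\beta$ and $R(z)=\mathbb E[y\hat F_z(x)]$, the square loss is

$$L(\theta)=\tfrac12\mathbb E(f-y)^2=\tfrac12(1-g)^2+g\,(1-R(z))+L^*,\qquad L^*=\tfrac12(\mathbb Ey^2-1).\tag{1}$$

Let $z^*$ be a local maximizer of $R$ with positive value, and scale the labels so that $R(z^*)=1$. Then $L^*$ is the corresponding local minimum of $L$. Let $\Pi$ be the orthogonal projection onto the range of $\nabla^2R(z^*)$.

**Assumption 3.1.** The nonzero eigenvalues of $-\nabla^2R(z^*)$ lie in $[\Lambda/\kappa,\Lambda]$. For some $r\le\Lambda^{-1/2}$, $R$ is holomorphic on the complex ball $|z-z^*|\le r$, and there

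$$\|\nabla^2R(z)-\nabla^2R(z^*)\|\le\Lambda|z-z^*|/r,\qquad|\nabla R|\le2|\Pi\nabla R|.$$

At real points of the ball, $0\le1-R\le r|\nabla R|$.

Such an $r$ exists whenever $R$ is analytic and $z^*$ is *regular*: the nearby maximizers form a manifold, and the Hessian is nondegenerate in the normal directions. This covers networks with analytic activations at interpolating weights where the tangent kernel is invertible. In that case $\kappa$ can be taken to be the condition number of the kernel (Appendix A).

Below, $\nu,A,A_2,A_3,\kappa_0$ are absolute constants. Since $\kappa$ is only an upper bound, we assume $\kappa\ge\kappa_0$. Given a parameter $K$, put

$$\delta=\kappa^{-1/2},\quad n=K\sqrt\kappa,\quad B=\nu^{2/5}\delta^{1/5},\quad h=\frac B{2\nu n},$$

and choose $\sigma=(100h)^{5/3}$, $\tau^2=1/(4h\Lambda)$ and the learning rate $\eta=h/\sigma$. We initialize $\alpha=(\bar a,\bar a,\bar b,\bar b,\bar c)$ with the positive numbers given by

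$$\bar a^2=B(\coth\xi-1),\qquad\bar b^2=B(\coth\xi+1),\qquad\bar c^2=B(\coth\xi+1/\delta)\tag{2}$$

at $\xi=A\log n$. Thus two weights start near zero and the residual branch is almost switched off. Plain GD, $\theta\leftarrow\theta-\eta\nabla L(\theta)$, reads

$$\alpha_i\leftarrow\alpha_i+hq\,\partial_iP,\qquad z\leftarrow z+\frac s\Lambda\nabla R(z),\qquad\text{where }q=R-g,\quad s=\frac{1+P}4.\tag{3}$$

## 4 Theoretical Results

Throughout, $\epsilon\in(0,1/2)$ and $\ell=\log(\kappa/\epsilon)$. No constant depends on the dimension.

### 4.1 Gradient Descent Dynamics

The trajectory has three phases.

**Phase 1: Progressive sharpening before the edge.** The effective step $s$ grows from $1/4$ to $2$.

**Phase 2: Progressive sharpening beyond the edge.** The step $s$ continues to grow. All nonzero curvatures of the backbone become unstable in turn, yet no loss spike occurs.

**Phase 3: Saturation.** The gain $g$ converges to $1$.

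**Theorem 4.1 (Acceleration).** *Let Assumption 3.1 hold, take $K=A_2\ell\log(\kappa\ell)$, and suppose $|z(0)-z^*|\le rn^{-A_3}$. There is a time*

$$T=O\big(\sqrt\kappa\;\ell\,\log^2(\kappa\ell)\big)$$

*such that*

$$L(\theta(T))-L^*\le\epsilon\qquad\text{and}\qquad|\nabla R(z(T))|\le\epsilon\,\frac\Lambda\kappa\,|z(0)-z^*|.\tag{4}$$

The second bound is relative: the backbone error contracts by the factor $\epsilon$, even in the flattest direction of nonzero curvature. The theorem is local in the backbone, like Polyak's (1964) theorem for the heavy-ball method on nonlinear objectives.

**Theorem 4.2 (Monotone descent beyond the edge).** *In Theorem 4.1, $L(\theta(t+1))<L(\theta(t))$ for all $t<T$. If $\Lambda$ is the top eigenvalue of $-\nabla^2R(z^*)$, then*

$$S(\theta(0))<\frac1\eta,\qquad S(\theta(T))\ge\frac\kappa\eta,$$

*and $S(\theta(t))>2/\eta$ throughout the last $\Omega(n)$ steps.*

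The next corollary includes the data of Liu et al. (2025), but it does not require the large features to be irrelevant.

**Corollary 4.3 (Least squares).** *Let $F_z(x)=z^\top x$, and let $\Sigma=\mathbb Exx^\top$ have eigenvalues in $[\Lambda/\kappa,\Lambda]$. Let the least-squares solution $w^*\ne0$ be arbitrary, with labels scaled so that $w^{*\top}\Sigma w^*=1$. Then Assumption 3.1, and hence both theorems, hold with $z^*=w^*$ and $r=1/(C\sqrt\Lambda)$ for an absolute constant $C$.*

### 4.2 Acceleration from Random Initialization

Consider the normalized rank-one factorization $L=\frac12\|g\,zz^\top/|z|^2-M\|_F^2$. It has the form (1), with $R(z)=z^\top Mz/|z|^2$ and $L^*=\frac12(\|M\|_F^2-1)$. Here no warm start is needed.

**Theorem 4.4 (Global acceleration).** *Let $M\succeq0$ have top eigenvalue $1$ with unit eigenvector $v_1$, and all other eigenvalues at most $1-1/\kappa$. Take $\Lambda=2$ and $K=A_2\ell^4$. If $|z(0)|=1$ and $|v_1^\top z(0)|\ge\epsilon$, then at some time $T=O(\sqrt\kappa\,\ell^5)$,*

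$$L(\theta(T))-L^*\le\epsilon\qquad\text{and}\qquad|\tan\angle(z(T),v_1)|\le\epsilon.$$

A uniformly random unit vector in $\mathbb R^d$ satisfies the hypothesis with probability $1-O(\epsilon\sqrt d)$. Thus GD has the square-root dependence on the gap of the Lanczos method, whereas the power method needs order $\kappa$ steps.

## 5 Connection with Existing Results

### 5.1 Connection with Chebyshev Step Sizes

This subsection is informal. Under gradient flow, a product of $j\ge3$ comparable weights grows like $k^{-j/(j-2)}$, where $k$ is the time left before it would blow up. Four weights give $s\approx Z^2/k^2$ with $Z\asymp n$. These are the long steps of the Chebyshev schedule, and Euler's formula

$$\prod_{k\ge1}\Big(1-\frac{\lambda Z^2}{k^2}\Big)=\frac{\sin(\pi Z\sqrt\lambda)}{\pi Z\sqrt\lambda}$$

shows that early contraction pays for later expansion at every curvature $\lambda$ at once. The skip connection supplies the contraction that a finite run would miss. The fifth weight joins in for the last $K$ steps, changes the exponent to $5/3$, and leaves a margin $e^{-\Omega(K)}$ for Phase 3.

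Nonlinear backbones have no product formula. What replaces it is that $k^{-2}$ avoids the negative real axis when $\operatorname{Re}k>0$. There is then a holomorphic multiplier $\psi$ with $\operatorname{Re}\psi>0$ and $\operatorname{Re}(\psi s)>0$. The integral of $\operatorname{Re}\psi\,|\Pi\nabla R|^2$ over a vertical line in complex time is almost nonincreasing, however large $s$ is (Lemma B.4).

### 5.2 Connection with the Constrained Trajectory

The order $\kappa$ found by Liu et al. (2025) is unavoidable near the edge, and $\sqrt\kappa$ cannot be improved beyond it.

**Proposition 5.1.** *In (1), allow any smooth gain $g(\alpha)$, any head initialization and any $\eta,\tau$. Suppose that, at a fixed time $T$, the second bound in (4) holds for all $z(0)$ near $z^*$.*

*(i) Suppose $\Lambda$ and $\Lambda/\kappa$ are eigenvalues of $-\nabla^2R(z^*)$, and the run from $z(0)=z^*$ has $g\ge0$ and $S\le\Gamma/\eta$ with $\Gamma\le\kappa/2$. Then $T\ge\frac\kappa{2\Gamma}\log\frac1\epsilon$.*

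*(ii) If the same choices work for every spectrum allowed by Assumption 3.1, then $T\ge\frac{\sqrt\kappa-1}2\log\frac1\epsilon$.*

The run in Theorem 4.1 meets this hypothesis at the time $t_1\le T$ of Appendix B, which does not depend on $z(0)$.

## 6 Discussion

Our results show that $2/\eta$ does not limit the sharpness, or the speed, of exact GD with a monotone loss. A general proof of self-stabilization must therefore use something that excludes these trajectories, such as noise or a condition on how the sharpness grows.

There are four limitations. First, rounding errors are not analytic, and the linearized dynamics amplify them by $e^{\Omega(n)}$. We make no claim for fixed-precision or stochastic training. Second, the minimizer that GD approaches is unstable for $\eta$, so training should stop, or the learning rate drop, at time $T$. Third, the hyperparameters depend on $\kappa$, $\Lambda$, $\epsilon$ and the label scale. Finally, the radius in Theorem 4.1 is polynomially small. Whether least squares admits a global statement like Theorem 4.4 remains open.

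## A Properties of the Setup

**Regular maximizers.** The Hessian bound in Assumption 3.1 holds for small $r$. The pair $((I-\Pi)z,\Pi\nabla R(z))$ is a holomorphic coordinate system near $z^*$. The real points of $\{\Pi\nabla R=0\}$ form a manifold that contains the maximizers and has the same dimension, so the two coincide locally. By the identity theorem, $(I-\Pi)\nabla R$ vanishes on all of $\{\Pi\nabla R=0\}$. Its derivative vanishes at $z^*$, so it is $o(|\Pi\nabla R|)$. For real $z$ with nearest maximizer $z'$, we have $1-R(z)=(\frac12+o(1))\nabla R(z)^\top(z'-z)$, which gives the last condition.

If $F_{z^*}$ interpolates a finite data set and its Jacobian has full row rank, then $z^*$ is regular. The nonzero spectrum of $-\nabla^2R(z^*)$ is that of the tangent kernel compressed to the orthogonal complement of the label vector.

**Proof of Corollary 4.3.** Here $R(z)=z^\top\Sigma w^*/\sqrt{z^\top\Sigma z}$ and $-\nabla^2R(w^*)=\Sigma-\Sigma w^*w^{*\top}\Sigma$. The kernel is spanned by $w^*$, and the other eigenvalues lie in $[\Lambda/\kappa,\Lambda]$ by interlacing. As a function of $\Sigma^{1/2}z$, $R$ has bounded third derivative on a complex ball of absolute radius. This gives the Hessian bound.

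Euler's identity $z^\top\nabla R=0$ gives $|w^{*\top}\nabla R|\le r|\nabla R|$. Since $|w^*|\ge\Lambda^{-1/2}$, we get $|\nabla R|\le2|\Pi\nabla R|$. For real $z$, we have $w^{*\top}\nabla R=(1-R^2)/\sqrt{z^\top\Sigma z}\ge1-R\ge0$. ∎

## B Proofs for Section 4

We fix constants in the order $y_0,\nu,A,\omega_0,A_1,A_2,A_3,\kappa_0$, with $y_0,\nu,\omega_0$ small and the others large. Implicit constants and $C$ may depend on $y_0,\nu,A$ once these are fixed, and on nothing else.

For Theorems 4.1 and 4.2 put $K_0=A_1\log n$, and note that $\log n\le2\log(\kappa\ell)\le4\ell$. For Theorem 4.4 put $K_0=A_1\ell^3$, and note that $\log n\le\ell$. In both cases $K_0/K$ is as small as we wish.

GD preserves the form $\alpha=(a,a,b,b,c)$, so $P=a^2b^2c$. In this appendix, $x$ and $y$ denote real coordinates of time.

### B.1 The head in complex time

Let $\gamma(\xi)=\sqrt{1+\delta\coth\xi}$. Define $\xi$ as a function of time $t$ by

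$$\zeta=\int_0^\xi\frac{d\xi'}{\gamma(\xi')},\qquad\zeta=\frac kn,\qquad k=N-t,$$

where $N\asymp n\log n$ is chosen so that $\xi=A\log n$ at $t=0$. Then (2) defines functions of $t$, and

$$\bar P:=\bar a^2\bar b^2\bar c=\frac\nu{\psi^2},\qquad\psi:=\frac{\sinh\xi}{\sqrt\gamma},\qquad\frac{d\bar a^2}{dt}=\frac{d\bar b^2}{dt}=\frac{d\bar c^2}{dt}=2h\bar P.$$

This is the gradient flow of the head with $q=1$. Put

$$\mu=\frac1{|k|}+\frac1n,\qquad m=\frac{K+\operatorname{Re}k}{K+|k|}=\frac{\delta+\operatorname{Re}\zeta}{\delta+|\zeta|}.$$

**Lemma B.1.** *For small $y_0$ and $\delta\le y_0$, these functions extend holomorphically to $\{\operatorname{Re}\zeta>0,\ |\operatorname{Im}\zeta|<3y_0\}$. On this set:*

*(i) $\operatorname{Re}\psi\gtrsim m|\psi|$. If $\operatorname{Im}\zeta>0$, then $\arg\psi>\max(0,\arg\zeta-\pi/4)$.*

*(ii) $|\psi|\asymp|\zeta|^{5/6}(\delta+|\zeta|)^{1/6}$ for $|\zeta|\le1$, and $|\zeta|\lesssim|\psi|\le e^{C|\zeta|}$ for $|\zeta|\ge1$.*

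*(iii) $|\bar a|\le|\bar b|\le|\bar c|$, $|\bar b|^2\ge B$, $|\bar c|^2\ge B/\delta$, $|\bar a/\bar b|\lesssim(1+|\zeta|)^{-1}$ and $|h\bar b^2\bar c|\asymp\mu$. The logarithmic $t$-derivatives of $\bar a^2,\bar b^2,\bar c,\psi$ are $O(\mu)$.*

*Proof.* By symmetry assume $\operatorname{Im}\zeta\ge0$. For $\xi=\xi_1+i\xi_2$ with $\xi_1>0$ and $0\le\xi_2<1$,

$$\coth\xi=\frac{\sinh2\xi_1-i\sin2\xi_2}{\cosh2\xi_1-\cos2\xi_2}.$$

Hence $\operatorname{Re}\coth\xi>0$, $\vartheta(\xi):=-\arg\gamma\in[0,\pi/4)$, and $|\gamma|^2\asymp1+\delta/|\xi|$.

Continue $\xi$ upward from the real $\zeta$-axis by $d\xi=\gamma\,d\zeta$. Both $\xi_1$ and $\xi_2$ increase, and the speed is bounded once $\xi_2\ge\delta$. So the continuation exists, with $\xi_2=O(y_0)$. It is a continuous inverse of a locally conformal map, hence holomorphic. Moreover

$$\zeta=\xi\int_0^1\frac{dv}{\gamma(v\xi)},\tag{5}$$

and the integrand has argument in $[0,\pi/4)$. Thus $|\zeta|\asymp|\xi|/|\gamma|$. Considering $|\xi|\le\delta$ and $|\xi|\ge\delta$ separately gives (ii) and $|\xi|\lesssim\delta+|\zeta|$. Part (iii) follows from $\operatorname{Re}\coth\xi>0$, $\bar a^2/\bar b^2=e^{-2\xi}$ and $2h\bar b^2\bar c=\gamma(1+\coth\xi)/n$.

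For (i), note that $\arg\psi=\arctan(\tan\xi_2/\tanh\xi_1)+\vartheta/2\ge\arg\xi$. With (5), this proves the second claim. If $\xi_1\ge\xi_2$, then $\arg\psi\le\arctan1.1+\pi/8<1.3$, which proves the first claim in this case. If $\xi_1<\xi_2$, then $|\xi|=O(y_0)$ and

$$\tan2\vartheta(\xi)=(1+O(y_0^2))\frac{\delta\xi_2}{|\xi|^2+\delta\xi_1}.$$

The fraction increases when $\xi$ is replaced by $v\xi$ with $v<1$. By concavity of $\arctan$, $\vartheta(v\xi)\ge0.9\vartheta(\xi)$, so (5) gives $\arg\zeta\ge\arg\xi+0.9\vartheta$. Concavity also gives $\frac\pi2-\arg\sinh\xi\ge0.9(\frac\pi2-\arg\xi)$. Therefore

$$\frac\pi2-\arg\psi\ge0.9\Big(\frac\pi2-\arg\zeta\Big)+0.3\vartheta\gtrsim\frac{\operatorname{Re}\zeta}{|\zeta|}+\frac\delta{\delta+|\zeta|}\ge m.\qquad∎$$

By (ii), we can fix $\nu$ so that

$$|\bar P|\le1/8\quad\text{whenever }|\zeta|\ge y_0/4.\tag{6}$$

Since $\sigma\asymp\delta^{1/3}n^{-5/3}$, part (ii) also gives

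$$\sigma|\bar P|\lesssim|k|^{-5/3},\qquad\text{and}\qquad\sigma|\bar P|\asymp|k|^{-5/3}\ \text{ for }|k|\le K.\tag{7}$$

Let $t_1=\lfloor N-K_0\rfloor$, $Y=y_0n$ and $\mathcal R_j=\{0\le\operatorname{Re}t\le j,\ |\operatorname{Im}t|\le Y\}$. On $\mathcal R_{t_1}$, the sum of $\mu$ over any sequence $t,t+1,\dots$ is $O(\log n)$. Since $m\ge\operatorname{Re}k/|k|$, we also have there

$$\mu\lesssim\frac m{\min(\operatorname{Re}k,n)}\le\frac m{K_0}.\tag{8}$$

**Lemma B.2.** *Let $t_0\in\mathcal R_1$, and suppose that at $t_0$*

$$a^2=\bar a^2(1+O(n^{-1})),\qquad b^2=\bar b^2(1+O(n^{-2})),\qquad c=\bar c\,(1+O(n^{-2})).\tag{9}$$

*Run the head recursion (3) along $t_0,t_0+1,\ldots$ inside $\mathcal R_{t_1}$, with any complex values of $R$ such that $|1-R|\le1$ and $\sum|1-R|\le D$. If $\log n\le D\le K_0/A_1$, then $a^2,b^2,c,P$ equal their barred versions times $1+O(D\mu)$.*

*Proof.* We construct times $\tilde t$ inductively, with $|\tilde t-t|\le K_0/2$ and $a(t)^2=\bar a(\tilde t)^2$, such that $b(t)^2/\bar b(\tilde t)^2$ and $c(t)/\bar c(\tilde t)$ are within $1/2$ of $1$. By Lemma B.1(iii), for bounded $v$,

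$$\log\frac{\bar a(\tilde t+v)^2}{\bar a(\tilde t)^2}=2h(\bar b^2\bar c)(\tilde t)\,\big(v+O(\mu)\big).\tag{10}$$

Rouché's theorem and (9) give a starting value $\tilde t_0=t_0+O(1)$.

One step of (3) multiplies $b^2-a^2$ by $1-h^2q^2a^2b^2c^2$, and $c^2-a^2$ by $1-h^2q^2a^2b^4$. Under the induction hypothesis, (7) gives $|g|\lesssim\mu$, so $q$ is bounded. By Lemma B.1(iii), both factors are then $1+O(|k|^{-2})$. Their products up to time $t$ are $1+O(1/|k|)$. The lower bounds on $|\bar b|$ and $|\bar c|$ now give

$$b(t)^2=\bar b(\tilde t)^2(1+O(\mu)),\qquad c(t)=\bar c(\tilde t)(1+O(\mu)).$$

The sign of $c$ is correct because $c$ changes by a factor $1+O(\mu)$ per step. Hence

$$\log\frac{a(t+1)^2}{a(t)^2}=2\log(1+hqb^2c)=2h(\bar b^2\bar c)(\tilde t)\,\big(q+O(\mu)\big).$$

By (10) and Rouché's theorem, the next value of $\tilde t$ can be taken to be $\tilde t+q+O(\mu)$. The total shift is $O(1+\sum|1-R|+\sum\mu)=O(D)$. For large $A_1$ this closes the induction. Replacing $\tilde t$ by $t$ costs a factor $1+O(D\mu)$. ∎

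### B.2 The backbone in complex time

Put $u=(z-z^*)/r$, $V(u)=(1-R)/(\Lambda r^2)$ and $H=\nabla^2V(0)$. The backbone update becomes $u\leftarrow u-s\nabla V(u)$. The nonzero eigenvalues of $H$ lie in $[\delta^2,1]$. On the complex unit ball,

$$\|\nabla^2V(u)-H\|\le|u|,\qquad|\nabla V|\le2|u|,\qquad|\nabla V|\le2|\Pi\nabla V|,\qquad|1-R|\le|u|^2.$$

At real points, $0\le1-R\le|\nabla V|$. Let $\rho=|u(0)|\le n^{-A_3}$. If $u(0)=0$, then $u$ stays zero, and we take $\rho=n^{-A_3}$ instead.

**Lemma B.3.** *There is a function $\theta(t)$, continuous on $\mathcal R_1$ and holomorphic inside, such that $\theta(0)$ is the given initialization and $\theta(1+iy)$ is the GD update of $\theta(iy)$ for $|y|\le Y$. On $\mathcal R_1$ it satisfies (9) and $|u|\le2\rho$.*

*Proof.* Let $a_0,b_0,c_0$ be the initial head weights, so that $\rho\le a_0\le n^{-A}$. In the coordinates $v=(a,\,b-b_0,\,c-c_0,\,a_0u/\rho)$, GD is the map $v\mapsto\mathsf Mv+\mathsf F(v)$, where

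$$\mathsf M=\operatorname{diag}\big(1+h(1-\sigma)b_0^2c_0,\ 1,\ 1,\ I-H/4\big).$$

The map $\mathsf F$ is holomorphic and bounded by $n^C$ on $|v|\le1/2$, with $\mathsf F(0)=0$ and $D\mathsf F(0)=0$. Here $C$ does not depend on $A$.

For $\varphi\in H^1(\mathbb R)$, written as $\varphi(y)=\int e^{ipy}\hat\varphi(p)\,dp$, define

$$\mathcal I\varphi(t)=\int\frac{e^{pt}-1}{e^p-1}\hat\varphi(p)\,dp,\qquad0\le\operatorname{Re}t\le1.$$

This function is continuous, is holomorphic in the interior, vanishes at $0$, and satisfies $\mathcal I\varphi(1+iy)-\mathcal I\varphi(iy)=\varphi(y)$. Also $|\mathcal I\varphi(t)|\lesssim(1+|t|)\|\varphi\|_{H^1}$, and by Plancherel's theorem $\|\partial_y\mathcal I\varphi(iy)\|_{L^2}\lesssim\|\varphi\|_{H^1}$.

Let $\chi$ be a $1$-Lipschitz cutoff that equals $1$ on $[-Y,Y]$ and vanishes outside $[-Y-1,Y+1]$. We solve

$$v(t)=\mathsf M^t\big(v(0)+\mathcal I\varphi(t)\big),\qquad\varphi(y)=\chi(y)\,\mathsf M^{-1-iy}\,\mathsf F(v(iy)).$$

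The matrices $\mathsf M^{iy}$ are unitary, and $H^1\subset L^\infty$. On the ball $\|\varphi\|_{H^1}\le a_0^{3/2}$, Cauchy's estimates for $\mathsf F$ show that the right side of the second equation has norm at most $n^Ca_0^2$ and Lipschitz constant at most $n^Ca_0$. For large $A$ it is a contraction. The fixed point satisfies $v(1+iy)=\mathsf Mv(iy)+\mathsf F(v(iy))$ for $|y|\le Y$, and $|v(t)-\mathsf M^tv(0)|\le a_0n^{-10}$ on $\mathcal R_1$.

This gives $|u|\le2\rho$ and the estimates for $b$ and $c$. The estimate for $a$ follows because $2\log\mathsf M_{11}$ and $\frac d{dt}\log\bar a^2$ both equal $2hb_0^2c_0+O(n^{-2})$ on $\mathcal R_1$. ∎

We extend $\theta$ to the right by letting $\theta(t+1)$ be the GD update of $\theta(t)$, as long as $|u|<1$. The extension is holomorphic by Morera's theorem. At the integers it is the actual GD trajectory.

**Lemma B.4 (Energy inequality).** *Let $j\le t_1$ be a positive integer, and suppose $|u|\le n^{-10}$ on $\mathcal R_j$. For $0\le\omega\le\omega_0$, put $\phi(t)=\omega K^3/(K+k)^2$. Then on $\mathcal R_j$,*

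$$|e^{\phi(t)}\nabla V(u(t))|\le n^C\rho_\omega,\qquad\rho_\omega:=\rho\,e^{\omega K\delta^2}.$$

*Proof.* Lemma B.2 with $D=\log n$ gives

$$4s=1+\nu\psi^{-2}\big(1+O(\mu\log n)\big),\qquad|s|\le n^2.\tag{11}$$

Let $X=e^\phi\,\Pi\nabla V(u)$ and $\Delta(t)=\phi(t+1)-\phi(t)$. Then $|\Delta|\lesssim\omega K^3/(K+|k|)^3\le\omega m$. Integrating $\nabla^2V$ along one step gives

$$X(t+1)=e^\Delta(I-sH)X(t)+O(n^{-7}|X(t)|).\tag{12}$$

On $\mathcal R_1$ we have $|X|\lesssim\rho_\omega$.

*Step 1: the horizontal bands.* If $Y/2\le|\operatorname{Im}t|\le Y$, then $|P|\le1/4$ by (6), and $|\Delta|\lesssim\omega\delta^3$. For $\lambda\in[\delta^2,1]$, it follows that

$$|e^\Delta(1-\lambda s)|\le e^{|\Delta|}(1-3\lambda/16)\le1.$$

By (12), $|X|\lesssim\rho_\omega$ on both bands.

*Step 2: a pointwise inequality.* Put $\tilde\psi=\psi(t+1)e^\Delta=\psi(t)(1+O(\mu+|\Delta|))$. By (8), $\mu\log n+|\Delta|$ is at most a small multiple of $m$. Lemma B.1(i) applies equally to $\psi$ and $1/\psi$, so (11) gives

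$$\operatorname{Re}(\tilde\psi s)\gtrsim m|\psi|(1+|\psi|^{-2})\gtrsim\frac{m|\psi|}{(\delta+|\zeta|)^2}\ge\frac{|\psi|}{\delta^2}\cdot\frac{K^3}{(K+|k|)^3}.$$

For $\lambda\ge\delta^2$ and small $\omega_0$, the term $\lambda\operatorname{Re}(\tilde\psi s)$ therefore dominates the error $O(|\Delta||\psi|)$ in $\operatorname{Re}\tilde\psi$. Hence $\operatorname{Re}[\tilde\psi(1-\lambda s)]\le\operatorname{Re}\psi+C\mu|\psi|$.

Write $\langle v,w\rangle=\sum v_i\bar w_i$ and $x=\operatorname{Re}t$. Expand $X$ in eigenvectors of $H$ with nonzero eigenvalues. Using (8), (12) and Lemma B.1(i), we obtain

$$\operatorname{Re}\big[\psi(t+1)\langle X(t+1),X(t)\rangle\big]\le\Big(1+\frac C{\min(N-x,n)}\Big)\operatorname{Re}\psi(t)\,|X(t)|^2.\tag{13}$$

*Step 3: shifting the contour by half a step.* Define

$$J(x)=\int_{-Y}^Y\operatorname{Re}\psi(x+iy)\,|X(x+iy)|^2\,dy.$$

Fix $0\le x\le j-1$. The function $t\mapsto\psi(t)\langle X(t),X(2x+1-\bar t)\rangle$ is holomorphic for $x+\frac12<\operatorname{Re}t<x+1$. At $t=x+\frac12+iy$ it equals $\psi|X|^2$. At $t=x+1+iy$ it equals the bracket in (13), evaluated at $x+iy$. Apply Cauchy's theorem, and bound the two horizontal sides by Step 1 and $|\psi|\le n^C$. This gives

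$$J(x+\tfrac12)\le\Big(1+\frac C{\min(N-x,n)}\Big)J(x)+n^C\rho_\omega^2.$$

The product of these factors over half-integers $x$ is at most $n^C$. Thus $J(j-1)\le n^C\rho_\omega^2$.

*Step 4: pointwise bounds.* Since $\operatorname{Re}\psi\ge n^{-C}$, the $L^2$ norm of $X$ on the boundary of $\mathcal R_{j-1}$ is at most $n^C\rho_\omega$. Cauchy's formula gives $|X|\le n^C\rho_\omega$ for $1\le\operatorname{Re}t\le j-2$ and $|\operatorname{Im}t|\le Y/2$. Every other point of $\mathcal R_j$ lies in a band, lies in $\mathcal R_1$, or is reached from a point already covered by at most two steps of (12). ∎

### B.3 Saturation

**Lemma B.5.** *Suppose the conclusion of Lemma B.2 holds at the real time $t_1$. As long as $0\le1-R\le\epsilon/2$ and $1-g>\sqrt\epsilon$, each later step satisfies*

$$\tfrac1{40}(\sigma P)^{8/5}(1-g)\le g(t+1)-g(t)\le\tfrac15(1-g).$$

*These two conditions can hold for at most $O(K_0+\ell)$ consecutive steps after $t_1$, and during those steps $1+2s\le n^2$.*

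*Proof.* At $t_1$ we have $\sigma P\asymp K_0^{-5/3}$ by (7). Since $K_0/K$ is small, so is $\xi/\delta$. By (2), the squares of the five positive weights are then within a factor $2$ of each other.

A step multiplies $\alpha_i$ by $1+hqP/\alpha_i^2$, where $(1-g)/2\le q\le1-g$. This maps a ratio $v\ge1$ of two weights into $[1/v,v]$, so the factor $2$ persists. By the AM–GM inequality and $h=\sigma^{3/5}/100$,

$$\tfrac1{20}(\sigma P)^{3/5}\le hP\sum_i\alpha_i^{-2}\le\tfrac1{10}(\sigma P)^{3/5}.$$

The increment of $g$ lies between one and two times $\sigma Pq\cdot hP\sum_i\alpha_i^{-2}$, which proves the stated inequality.

While $g\le1/2$, doubling $\sigma P$ takes $O((\sigma P)^{-3/5})$ steps, for a total of $O(K_0)$. After that, $1-g$ decays geometrically. Finally, $s\le1/(4\sigma)\lesssim n^2K^{-1/3}$. ∎

### B.4 Proof of Theorems 4.1 and 4.2

Suppose $|u|\le n^{-10}$ on $\mathcal R_j$, which holds for $j=1$. Lemma B.4 with $\omega=0$ bounds every step $|s\nabla V|$ by $n^C\rho$. Summing along horizontal lines gives $|u|\le n^C\rho\le n^{-10}$ on $\mathcal R_{j+1}$, if $A_3$ is large. By induction, Lemma B.4 applies on $\mathcal R_{t_1}$. Taking $\omega=\omega_0$, and using $\phi(t_1)\ge\omega_0K/4$, we get

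$$|\nabla V(u(t_1))|\le n^Ce^{-\omega_0K/5}\rho.$$

Let $T$ be the first time after $t_1$ with $1-g\le\sqrt\epsilon$. While Lemma B.5 applies, each step multiplies $|\nabla V|$ by at most $1+2s\le n^2$. The total factor is at most $\exp(O(A_1\ell\log(\kappa\ell)))$. For large $A_2$, induction therefore gives

$$0\le1-R\le|\nabla V|\le\epsilon\rho/\kappa\qquad(t_1\le t\le T).\tag{14}$$

Indeed, this bound keeps $u$ in the unit ball and maintains the hypothesis of Lemma B.5. So $T\le N+O(K_0+\ell)=O(n\log n)$. Both claims in (4) follow from (1) and (14).

*Monotonicity.* For $t<t_1$ we have $g\le1/4$ and $q\ge1/2$, and all head weights increase. Each step raises $g$ by at least $\sigma P\cdot hqb^2c\ge n^{-C}$, and so lowers $\frac12(1-g)^2$ by at least $n^{-C}$. The term $g(1-R)$ in (1) lies in $[0,n^C\rho]$, which is smaller for large $A_3$. For $t_1\le t<T$, Lemma B.5 shows that $\frac12(1-g)^2$ drops by at least $\epsilon n^{-3}$, which exceeds the bound (14).

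*Sharpness.* The $\beta$-block of $\eta\nabla^2L$ is $s\nabla^2V$. At $t=0$ it has norm at most $1/3$. The other blocks have norm $O(1/n)$, because every term except $hqb^2c$ contains a factor $a_0$. Thus $\eta S(\theta(0))<1$.

If $H$ has the eigenvalue $1$, then $\eta S\ge s/2$ throughout. The step $s$ increases with time, and by Lemma B.1(ii) it exceeds $4$ once $k\le n/C$. At time $T$, $s=g/(4\sigma)\gtrsim\kappa K^{5/3}$. ∎

### B.5 Proof of Theorem 4.4

Work in an eigenbasis of $M$, with eigenvalues $1-\lambda_i$. Then $\lambda_1=0$, and $\lambda_i\in[\delta^2,1]$ for $i>1$. Under the probabilities $z_i^2/|z|^2$, let $E=1-R$ and $W$ be the mean and variance of $\lambda_i$. Put $\hat s=s/|z|^2$ and $\tilde s=\hat s/(1+\hat sE)$. A step multiplies $z_i$ by $1-\hat s(\lambda_i-E)$, and $|z|^2$ by $1+\hat s^2W$. Hence

$$\frac{z_i(t)}{z_1(t)}=Q_t(\lambda_i)\frac{z_i(0)}{z_1(0)},\qquad Q_t(\lambda)=\prod_{j<t}(1-\lambda\tilde s_j).$$

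Let $\mu_t'=\mu(t)+1/(t+1)$. We prove by induction on $t\le t_1$ that

$$s_tE_t\lesssim\ell\mu_t',\qquad s_t^2W_t\lesssim(\ell\mu_t')^2.\tag{15}$$

This is clear for $t=0$. Assume it at all times before $t$.

*Step 1: the effective steps.* We have $\sum_{j<t}E_j=O(\ell^2)$, so Lemma B.2 gives $P=\bar P(1+O(\ell^2\mu))$ up to time $t$. Before time $n_1=\lceil n\rceil$ we have $\hat s\le1/2$. A step then lowers $E$ by at least

$$\frac{(2\hat s-\hat s^2)W}{1+\hat s^2W}\ge\hat sW.$$

In this period, therefore, $\sum\hat s^2W\le1/2$, $|z|^2\in[1,2]$ and $\tilde s\in[1/9,1/2]$.

If $t>n_1$, put $s_*=1/(4|z(n_1)|^2)\in[1/8,1/4]$ and $\bar s=s_*(1+\bar P)$. By (15), $|z(j)|^2/|z(n_1)|^2=1+O(\ell^3\mu(j))$. Thus

$$\tilde s_j=\bar s(j)\big(1+O(\ell^3\mu(j))\big)\qquad(n_1\le j<t).\tag{16}$$

The relative error is $O(1/A_1)$.

*Step 2: stable curvatures.* Suppose $t\le n_1$ or $\lambda\bar s(t)\le3/4$. Then all factors of $Q_t(\lambda)$ lie in $[0,1]$. By Lemma B.1(iii), $\tilde s_j\asymp s_t$ during the last $\Omega(1/\mu_t')$ steps. Hence $|Q_t(\lambda)|\le\exp(-\Omega(\lambda s_t/\mu_t'))$.

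*Step 3: the other curvatures.* Suppose $t>n_1$, $\lambda\in[\delta^2,1]$ and $\lambda\bar s(t)>3/4$. We show that $|Q_t(\lambda)|\le e^{-\Omega(K)}$. Put $G(v)=\log|1-\lambda\bar s(v)|$. We first claim that

$$\log|Q_t(\lambda)|\le\int_{n_1}^tG(v)\,dv+O(\ell^4).\tag{17}$$

The factors with $j<n_1$ are at most $1$. If $j\ge n_1$ and $\bar P(j)\le1$, then $\lambda\bar s(j)\le1/2$, and the logarithm of the $j$th factor is $\int_j^{j+1}G+O(\ell^3\mu)$.

If $\bar P(j)>1$, then $(\log\bar s)'\asymp\mu$ near $j$. So (16) gives $\bar s(j-D')\le\tilde s_j\le\bar s(j+D')$ for a fixed integer $D'=O(\ell^3)$. The function $G$ decreases up to the zero $v_\lambda$ of $1-\lambda\bar s$ and increases afterwards. The logarithm of the $j$th factor is therefore at most

- $\int_{j-D'-1}^{j-D'}G$ if $j<v_\lambda-D'$;
- $\int_{j+D'}^{j+D'+1}G$ if $j>v_\lambda+D'$;
- $O(\log n)$ otherwise.

These shifts alter the range of integration by a bounded number of intervals of length $O(D')$. On each of them $\int|G|=O(D'\log n)$, because $\min(1,|v-v_\lambda|/n)\lesssim|1-\lambda\bar s(v)|\le n^2$. This proves (17).

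Let $\zeta_1<\zeta_2$ correspond to the times $t$ and $n_1$. The integral in (17) equals $n\operatorname{Re}\int_{\zeta_1}^{\zeta_2}\log(1-\lambda\bar s)\,d\zeta$. For $\operatorname{Im}\zeta>0$, Lemma B.1(i) places $1-\lambda\bar s$ in the upper half-plane, so the principal logarithm is holomorphic there. Its singularity on the real axis is integrable. Move the contour to the other three sides of the rectangle of height $y_0$. The top side contributes at most $0$, by (6). The side at $\zeta_2$ contributes $O(1)$, because $|\bar P|\le1/n$ there. Hence

$$\int_{n_1}^tG\le-n\int_0^{y_0}\arg(1-\lambda\bar s)\big|_{\zeta=\zeta_1+iy}\,dy+O(1).$$

Now $\lambda s_*\bar P(t)>1/2$, so $\zeta_1<y_0/4$ by (6). Consider $2(\zeta_1+\delta)\le y\le3(\zeta_1+\delta)$. By Lemma B.1(i), $\arg\psi$ is bounded away from $0$ and $\pi/2$ there. By Lemma B.1(ii), also $\lambda|\psi|^{-2}\gtrsim1$: use $\lambda\ge\delta^2$ if $\zeta_1\le\delta$, and $\lambda\bar P(t)\gtrsim1$ otherwise. Since

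$$1-\lambda\bar s=(1-\lambda s_*)-\lambda s_*\nu\psi^{-2},$$

its argument is $\Omega(1)$ on this range. The integral of $G$ is thus at most $-\Omega(n\delta)=-\Omega(K)$. For large $A_2$, this dominates the error in (17).

*Step 4: conclusion.* By Steps 2 and 3, $|Q_t(\lambda_i)|\le e^{-10\ell}$ whenever $\lambda_i\ge C\ell\mu_t'/s_t$. This $C$ does not depend on the constant assumed in (15). These indices carry total probability at most $\epsilon^{-2}e^{-20\ell}$, while $\mu_t'/s_t\ge n^{-3}\ge e^{-3\ell}$. This proves (15) at time $t$.

At $t_1$ we have $\delta^2\bar s\gtrsim(K/K_0)^{5/3}$, so Step 3 covers every $i>1$. Hence $|\tan\angle(z(t_1),v_1)|\le\epsilon^{-1}e^{-\Omega(K)}$. Each of the $O(K_0+\ell)$ steps of Lemma B.5 multiplies this tangent by at most $n^2$, for a total factor $e^{O(A_1\ell^4)}$. For large $A_2$, the tangent therefore stays below $\epsilon$, and $1-R\le\epsilon^2\le\epsilon/2$, until the first time $T$ with $1-g\le\sqrt\epsilon$. Then (1) gives $L(\theta(T))-L^*\le\epsilon$, and $T=O(n\log n)=O(\sqrt\kappa\,\ell^5)$. ∎

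## C Proof for Section 5

**Proof of Proposition 5.1.** On the run from $z(0)=z^*$, the backbone stays at $z^*$ and $R=1$. So the numbers $s_t=\eta\tau^2\Lambda g(t)$ do not depend on $H=-\nabla^2R(z^*)/\Lambda$. Since $\nabla R(z^*)=0$, the derivative of $z(T)$ with respect to $z(0)$ at $z^*$ is $Q(H)$, where $Q(\lambda)=\prod_{t<T}(1-s_t\lambda)$. Differentiating the second bound in (4) gives $|Q(\lambda)|\le\epsilon$ at every nonzero eigenvalue of $H$.

In (i), we have $0\le s_t\le\eta S\le\Gamma$. Therefore $\epsilon\ge Q(1/\kappa)\ge e^{-2\Gamma T/\kappa}$.

In (ii), we have $|Q|\le\epsilon$ on $[1/\kappa,1]$ and $Q(0)=1$. By the extremal property of Chebyshev polynomials, every polynomial of degree at most $T$ with $Q(0)=1$ satisfies

$$\max_{[1/\kappa,1]}|Q|\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^T\ge e^{-2T/(\sqrt\kappa-1)}.$$

Taking logarithms proves both claims. ∎
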